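# Conditioning of semidefinite programs without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayakkankuppam and Overton bounded the change in a nondegenerate, strictly complementary solution of a semidefinite program under small perturbations of the data. We extend their theorem, with an explicit bound and an explicit radius, to every primal and dual nondegenerate solution. In this generality the order of the radius cannot be improved. For perturbations of the cost and the right hand side, we find the exact local Lipschitz constant of the solution $(X,y)$. We also prove a bound whose constant depends only on the data. If $1/\mathcal K>0$ is the relative distance to programs without a unique primal–dual solution, then a relative perturbation $\epsilon$ changes $(X,1)$ and $(y,1)$ by a relative amount of at most $1000\,\mathcal K^5\epsilon$, provided this number is less than 1. This holds in every dimension, and the exponent 5 is optimal.

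**Key words.** semidefinite programming – perturbation theory – nondegeneracy – distance to ill-posedness – condition number

## 1. Introduction and notation

We ask how far the solution of a semidefinite program (SDP) can move when the data are perturbed, assuming only what is needed for the solution to remain unique.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Z=\operatorname{tr}XZ$. A linear map $\mathbf A:\mathcal S^n\to\Re^m$, a vector $b$ and a matrix $C\in\mathcal S^n$ define the dual pair of programs

$$\min\ C\bullet X\ \ \text{s.t.}\ \ \mathbf AX=b,\ X\succeq0;\qquad \max\ b^Ty\ \ \text{s.t.}\ \ \mathbf A^Ty+Z=C,\ Z\succeq0,$$

which we denote by $d=[\mathbf A,b,C]$. We write $X\perp Z$ if $X,Z\succeq0$ and $X\bullet Z=0$; this implies $XZ=0$. A *solution* of $d$ is a triple $u=(X,y,Z)$ with

$$\mathbf AX=b,\qquad \mathbf A^Ty+Z=C,\qquad X\perp Z .$$

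If solutions exist, they form the product of the primal and dual optimal sets, and hence a convex set.

Throughout, $\|\cdot\|$ is the Euclidean norm on vectors and tuples, the Frobenius norm on matrices and their blocks, and the induced norm on linear maps such as $\mathbf A$. Schatten norms are written $\|\cdot\|_p$, and $X\circ Z=(XZ+ZX)/2$.

**Definition 1** ([1]). A solution $u_0=(X_0,y_0,Z_0)$ is *nondegenerate* if

$$X_0\,(\mathbf A^Tv)=0\ \Rightarrow\ v=0, \tag{1}$$

$$H\in\mathcal S^n,\ \ \mathbf AH=0,\ \ Z_0H=0\ \Rightarrow\ H=0 . \tag{2}$$

It is *strictly complementary* if $X_0+Z_0\succ0$.

For a perturbed program $\tilde d=d+\Delta d=[\mathbf A+\Delta\mathbf A,\,b+\Delta b,\,C+\Delta C]$, put

$$\epsilon_0=\|\Delta\mathbf A\|\,\|(X_0,y_0)\|+\|(\Delta b,\Delta C)\| .$$

Our starting point is Theorem 2 of Nayakkankuppam and Overton [15], in which $u_0$ is nondegenerate and strictly complementary. Let $J$ be the Jacobian of $(\mathbf AX-b,\ \mathbf A^Ty+Z-C,\ X\circ Z)$ at $u_0$. Let $\beta_0=\|J^{-1}\|$, let $\beta_1$ be the norm of the first two block columns of $J^{-1}$, and let $\delta_0$ be the least eigenvalue of $X_0+Z_0$. They show that if

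$$\beta_1\|\Delta\mathbf A\|\le\frac12,\qquad \epsilon_0<\min\Big(\frac{\sigma-1}{2\sigma^2\beta_0\beta_1},\frac{\delta_0}{2\sigma\beta_1}\Big)\quad\text{for some }1<\sigma\le2, \tag{3}$$

then $\tilde d$ has a unique solution $\tilde u$, Newton's method converges to it quadratically from $u_0$, and

$$\|\tilde u-u_0\|\le\frac{\sigma\beta_1\epsilon_0}{1-\beta_1\|\Delta\mathbf A\|}. \tag{4}$$

Without strict complementarity $J$ is singular, and this theorem gives nothing. Chan and Sun [5] proved that nondegeneracy alone is equivalent to strong regularity, so the solution is still locally Lipschitz, but their result gives neither a constant nor a radius.

Section 2 supplies both, in a theorem that contains (3)–(4). Section 3 gives a sharp bound in terms of the distance to ill-posedness, with no Jacobian and no eigenvalue gap. Section 4 compares it with linear programming, and Section 5 discusses other earlier work.

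## 2. Perturbation analysis under nondegeneracy

Let $u_0$ be a nondegenerate solution of $d$. After an orthogonal change of basis, $X_0=\operatorname{Diag}(\lambda)$ and $Z_0=\operatorname{Diag}(\omega)$. Choose an index set

$$T\supseteq T_0:=\{i:\lambda_i=\omega_i=0\}.$$

Split the remaining indices into $B$, where $\lambda_i>0$, and $N$, where $\omega_i>0$. We write $H_{BT}$ for a block of $H$, $H_T$ for a principal block, and $\Pi H$ for $H$ with its $T\times T$ block set to zero. The plan is to linearize complementarity outside this block and to keep it exact inside.

For $z=(H,v,G)\in\mathcal S^n\times\Re^m\times\mathcal S^n$, define

$$Lz=(\mathbf AH,\ \mathbf A^Tv+G),\qquad Mz=\Pi(X_0\circ G+Z_0\circ H),\qquad \mathcal C=\{z:H_T\bullet G_T\le0\}.$$

For $(i,j)\notin T\times T$ we have $2(Mz)_{ij}=(\lambda_i+\lambda_j)G_{ij}+(\omega_i+\omega_j)H_{ij}$. The two coefficients are nonnegative and not both zero. Hence, for $z,z'\in\ker M$,

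$$H_{ij}G_{ij}\le0,\qquad H_{ij}G'_{ij}=H'_{ij}G_{ij}\qquad\big((i,j)\notin T\times T\big). \tag{5}$$

**Definition 2.** The set $T$ is *admissible* if $\mathcal C\cap\ker L\cap\ker M=\{0\}$.

**Lemma 1.** *The set $T_0$ is admissible.*

*Proof.* Let $z$ lie in the intersection. Then $H\bullet G=-v^T\mathbf AH=0$. Since $H_T\bullet G_T\le0$, (5) forces $H_{ij}G_{ij}=0$ outside $T\times T$. From $Mz=0$ we then get $H_{ij}=0$ whenever $\omega_i+\omega_j>0$, and $G_{ij}=0$ whenever $\lambda_i+\lambda_j>0$. Thus $Z_0H=0$ and $X_0(\mathbf A^Tv)=-X_0G=0$, and (1)–(2) give $z=0$. □

Fix an admissible $T$. It is a proper subset of the indices, since otherwise the intersection would be $\ker L\ne\{0\}$. The linear maps

$$J_-z=(Lz,Mz,H_T),\qquad J_+z=(Lz,Mz,G_T)$$

are injective. Regarding $M$ as a map into the range of $\Pi$, they are also square, and hence nonsingular. Define

$$\beta_1=\max\{\|z\|:z\in\mathcal C,\ Mz=0,\ \|Lz\|\le1\},$$

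$$\beta_2=\max\{\|z\|:z\in\mathcal C,\ Lz=0,\ \|Mz\|\le1\},$$

$$\beta_3=1+\beta_1\|L\|,\qquad \delta=\min_{i\notin T}(\lambda_i+\omega_i),\qquad \gamma=\begin{cases}\beta_2&\text{if }T=\emptyset,\\ \beta_2+2\beta_3/\delta&\text{otherwise.}\end{cases}$$

The maxima are finite by admissibility and compactness of the unit sphere, and $\beta_3\ge2$. For $T=\emptyset$ we have $J_\pm=J$, the constant $\beta_1$ is that of Section 1, and $\gamma\le\beta_0$.

Two more lemmas turn the perturbed program into a fixed point problem.

**Lemma 2.** *Let $w=(r,F,U,V)$, where $r\in\Re^m\times\mathcal S^n$, $F\in\Pi\mathcal S^n$ and $U,V\in\mathcal S^{|T|}$. The system*

$$Lz=r,\qquad Mz=F,\qquad (X_0+H)_T-U\ \perp\ (Z_0+G)_T-V$$

*has a unique solution $z=\Phi(w)$. Moreover, $\Phi(0)=0$ and $\|\Phi(w)-\Phi(w')\|\le|w-w'|$, where*

$$|w|=\beta_1\|r\|+\beta_2\|F\|+\beta_3\|(U,V)\|.$$

*Proof.* First let $U=V=0$. Since $J_-$ is nonsingular, the solutions of the two linear equations are parametrized by $H_T$, and $G_T$ is an affine function of $H_T$. By admissibility its linear part $\Sigma$ satisfies $h\bullet\Sigma h>0$ for $h\ne0$. What remains is a strongly monotone complementarity problem over a closed convex cone, and this has exactly one solution [10, Theorem 2.3.3].

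If $X\perp Z$ and $X'\perp Z'$, then $(X-X')\bullet(Z-Z')\le0$. So two values of $\Phi$ with the same $(U,V)$ differ by an element of $\mathcal C$. Changing first $r$ and then $F$ gives the constants $\beta_1$ and $\beta_2$.

In general, let $\hat z=(U,0,V)$, with $U$ and $V$ padded by zeros. Then $M\hat z=0$, and so $\Phi(r,F,U,V)=\hat z+\Phi(r-L\hat z,F,0,0)$. This gives the constant $\beta_3$. □

Put $\theta=\beta_1\|\Delta\mathbf A\|$ and $r_0=(\Delta b-\Delta\mathbf AX_0,\ \Delta C-\Delta\mathbf A^Ty_0)$. With $X=X_0+H$ and $Z=Z_0+G$, define

$$\psi(z)=\Big(r_0-(\Delta\mathbf AH,\Delta\mathbf A^Tv),\ \ -\Pi(H\circ G),\ \ H_{TB}X_B^{-1}H_{BT},\ \ G_{TN}Z_N^{-1}G_{NT}\Big).$$

The last two components are absent if $T=\emptyset$. We use the norm $|\cdot|$ on the values of $\psi$.

**Lemma 3.** *We have $|\psi(0)|\le\beta_1\epsilon_0$ and $\|\psi'(0)\|\le\theta$. On the ball $\|z\|\le1/\gamma$, the derivative $\psi'$ exists and has Lipschitz constant $\gamma$. If $z$ lies in this ball and $u_0+z$ solves $\tilde d$, then $z=\Phi(\psi(z))$.*

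*Proof.* The estimates at $0$ are immediate. The second derivative of $H\circ G$ in the directions $z',z''$ is $H'\circ G''+H''\circ G'$, whose norm is at most $\|z'\|\|z''\|$.

If $T\ne\emptyset$, then $1/\gamma\le\delta/4$. On the ball, therefore, $X_B\succ0$, $\|X_B^{-1}\|_\infty\le4/(3\delta)$ and $\|X_B^{-1}H_{BT}\|_\infty\le1/3$. The second derivative of the third component is

$$Y'^TX_B^{-1}Y''+Y''^TX_B^{-1}Y',\qquad Y'=H'_{BT}-H'_BX_B^{-1}H_{BT},$$

with $Y''$ defined likewise. By Cauchy–Schwarz, $\|Y'\|^2\le(\frac12+\frac19)\|H'\|^2$. This derivative thus has norm at most $(2/\delta)\|H'\|\|H''\|$. The fourth component is treated in the same way, which proves the Lipschitz bound.

Now let $u_0+z$ solve $\tilde d$. The two linear equations of Lemma 2, with $w=\psi(z)$, restate feasibility and $\Pi(X\circ Z)=0$. The Schur complements

$$X'=X-X_{\cdot B}X_B^{-1}X_{B\cdot},\qquad Z'=Z-Z_{\cdot N}Z_N^{-1}Z_{N\cdot}$$

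satisfy $0\preceq X'\preceq X$ and $0\preceq Z'\preceq Z$. They vanish on the rows and columns in $B$ and in $N$, respectively. Hence $0\le X'_T\bullet Z'_T=X'\bullet Z'\le X\bullet Z=0$, and $X'_T\perp Z'_T$ is the remaining condition. □

**Theorem 1.** *Let $u_0$ be a nondegenerate solution of $d$, and let $T$ be admissible, for instance $T=T_0$. Suppose that*

$$\theta<1\qquad\text{and}\qquad \epsilon_0<\frac{(1-\theta)^2}{2\gamma\beta_1}, \tag{6}$$

*and put $q=\sqrt{(1-\theta)^2-2\gamma\beta_1\epsilon_0}$. Then*

*(i) $\tilde d$ has a solution $\tilde u=u_0+\tilde z$ with*

$$\|\tilde u-u_0\|\le\frac{2\beta_1\epsilon_0}{1-\theta+q}; \tag{7}$$

*(ii) $\tilde d$ has no other solution;*

*(iii) the Newton iteration $z_0=0$, $z_{k+1}=\Phi\big(\psi(z_k)+\psi'(z_k)(z_{k+1}-z_k)\big)$ is well defined and converges to $\tilde z$, with $\|z_{k+1}-\tilde z\|\le\frac{\gamma}{2q}\|z_k-\tilde z\|^2$.*

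*Proof.* The right hand side of (7) is the smaller root $t_*=(1-\theta-q)/\gamma$ of

$$\varphi(t)=\beta_1\epsilon_0-(1-\theta)t+\gamma t^2/2 .$$

On the open ball $\Omega=\{\|z\|<(1-\theta)/\gamma\}$ we have $\|\psi'(z)\|\le\theta+\gamma\|z\|<1$. So the map $z\mapsto\Phi(\psi(z))$ has at most one fixed point in $\Omega$. Such a point satisfies $\|z\|\le|\psi(z)|\le\|z\|+\varphi(\|z\|)$, and hence $\|z\|\le t_*$.

By Lemma 3, $\tilde d$ has at most one solution in $u_0+\Omega$, and any such solution satisfies (7). The same holds, with the same $\Omega$ and $t_*$, for $d+\tau\Delta d$ with $0\le\tau\le1$.

Consider the set of $\tau\in[0,1]$ for which $d+\tau\Delta d$ has a solution within $t_*$ of $u_0$. It contains $0$ and is closed. For $\tau$ in this set, that solution is isolated in a convex set and so is the only one. Lemma 6 (Appendix A) then shows that the set is open. It therefore contains $1$, which proves (i) and (ii).

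For (iii), let $t_0=0$ and $t_{k+1}=t_k+\varphi(t_k)/(1-\theta-\gamma t_k)$. These numbers increase to $t_*$, and $\varphi(t_k)=\gamma(t_k-t_{k-1})^2/2$ for $k\ge1$. We show by induction that $\|z_{k+1}-z_k\|\le t_{k+1}-t_k$.

Given $\|z_k\|\le t_k$, the equation for $z_{k+1}$ is a fixed point equation for a contraction with constant $\theta+\gamma t_k\le1-q$. Thus $z_{k+1}$ is well defined, and $\|z_1\|\le t_1$. For $k\ge1$, comparing the equations for $z_{k+1}$ and $z_k$ gives

$$(1-\theta-\gamma t_k)\|z_{k+1}-z_k\|\le\tfrac\gamma2\|z_k-z_{k-1}\|^2\le\varphi(t_k),$$

as required. So $z_k$ converges to a fixed point in $\Omega$, which must be $\tilde z$. Comparing with $\tilde z=\Phi(\psi(\tilde z))$ gives $q\|z_{k+1}-\tilde z\|\le\frac\gamma2\|z_k-\tilde z\|^2$. □

Under strict complementarity we may take $T=\emptyset$. Then (3) gives $2\gamma\beta_1\epsilon_0<4(\sigma-1)\sigma^{-2}(1-\theta)^2$. Hence (6) holds and $q\ge(1-\theta)(2-\sigma)/\sigma$, so (7) implies (4). The iteration in (iii) becomes the ordinary Newton method. Theorem 1 therefore contains the theorem of [15]. One may also move small positive eigenvalues into $T$, provided $T$ stays admissible, and they then no longer enter $\delta$.

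For $T\neq\emptyset$, the order of the radius in (6) cannot be improved.

**Proposition 1.** *There are programs with $n=m=3$, indexed by $0<t\le1$, with bounded data and nondegenerate solutions, for which $T_0\ne\emptyset$, $\delta=1$, and $\beta_1,\gamma$ are both of order $t^{-2}$. A perturbation of $C$ of norm $\sqrt5\,t^4$ destroys uniqueness.*

The proof is in Appendix B.

We next identify the best asymptotic constant. For $r\in\Re^m\times\mathcal S^n$, let $S_\pm r$ be the part $(v,H)$ of $J_\pm^{-1}(r,0,0)$.

**Theorem 2.** *Let $u_0$ be nondegenerate, let $T=T_0$, and keep $\mathbf A$ fixed. The Lipschitz constant of the map $(b',C')\mapsto(y,X)$ on a ball about $(b,C)$ tends, as the radius tends to zero, to*

$$\kappa=\max(\|S_-\|,\|S_+\|).$$

*Proof.* For $z,z'\in\ker M$, write $r=Lz$ and $s=(v,H)$, and similarly $r',s'$. By (5),

$$\langle r',s\rangle-\langle r,s'\rangle=H\bullet G'-H'\bullet G=H_T\bullet G'_T-H'_T\bullet G_T. \tag{8}$$

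On $\ker M$ we have $G_T=Rr+\Sigma H_T$, with $R$ linear and $\Sigma$ as in Lemma 2. We use (8) three times:

- With $H_T=H'_T=0$, it shows that $S_-$ is symmetric.
- With $r=r'=0$, it shows that $\Sigma$ is symmetric, and hence positive definite.
- With $H'_T=0$, it gives $s=S_-r+R^TH_T$.

Setting $E=\Sigma^{-1/2}R$, we obtain $S_+=S_--E^TE$.

Suppose also that $z\in\mathcal C$, and put $h=\Sigma^{1/2}H_T$. Then $h\bullet(Er+h)\le0$, that is, $\|2h+Er\|\le\|Er\|$. So $2h+Er=\Theta Er$ for a symmetric $\Theta$ with $\|\Theta\|\le1$, namely a multiple of a reflection. It follows that

$$s=\big(S_--\tfrac12E^T(I-\Theta)E\big)r .$$

This symmetric operator lies between $S_+$ and $S_-$ in the semidefinite order. Therefore

$$\|(v,H)\|\le\kappa\|Lz\|\qquad(z\in\mathcal C\cap\ker M). \tag{9}$$

Take two perturbations $r_1,r_2\to0$ of $(b,C)$, with maps $\psi_1,\psi_2$ and solutions $u_0+z_1$, $u_0+z_2$. Let $\hat z=\Phi(\psi_2(z_1))$. Then $z_1-\hat z\in\mathcal C\cap\ker M$ and $L(z_1-\hat z)=r_1-r_2$, while

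$$\|\hat z-z_2\|\le\gamma\max(\|z_1\|,\|z_2\|)\,\|z_1-z_2\|=o(\|z_1-z_2\|).$$

Hence $\|z_1-z_2\|=O(\|r_1-r_2\|)$, and (9) shows that the limit is at most $\kappa$.

Conversely, let $P$ be the coordinate projector onto $T$, and let $\tau>0$. The triple $(X_0,y_0,Z_0+\tau P)$ is a nondegenerate, strictly complementary solution of $[\mathbf A,b,C+\tau P]$. By Lemma 3 and Theorem 1 with the empty index set, the solution is differentiable there, and its derivative is given by the inverse Jacobian. After its $T\times T$ rows are divided by $\tau$, that Jacobian tends to $J_-$ as $\tau\to0$. So the derivative of $(y,X)$ tends to $S_-$. The solutions $(X_0+\tau P,y_0,Z_0)$ of $[\mathbf A,b+\tau\mathbf AP,C]$ give $S_+$ in the same way. □

The number $\kappa$ also controls the constants in Theorem 1. By (9), $\beta_1\le1+(1+\|\mathbf A\|)\kappa$. The equation $M\hat z=F$ has a solution with zero $T\times T$ blocks and norm at most $2\|F\|/\delta$, and subtracting it shows that $\beta_2\le2\beta_3/\delta$. Two matrix inversions thus suffice to evaluate a valid bound and radius.

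## 3. A bound in terms of the distance to ill-posedness

We now measure data by the norms of the two augmented constraint operators,

$$\|d\|=\max\big(\|[\mathbf A\ \ b]\|,\ \|[\mathbf A^T\ \ C]\|\big).$$

**Definition 3.** A program is *ill-posed* if it does not have exactly one solution. Let $\rho(d)$ be the distance from $d$ to the ill-posed programs, and let $\mathcal K=\|d\|/\rho(d)$.

The zero program is ill-posed, so $\mathcal K\ge1$. The next lemma shows that the nondegeneracy hypothesis of Theorem 1 cannot be weakened.

**Lemma 4.** *If $d$ has a nondegenerate solution, then $\rho(d)>0$. If $d$ has a degenerate solution, then $\rho(d)=0$.*

*Proof.* The first claim follows from Theorem 1. For the second, let $\tau>0$.

If $H\ne0$ violates (2), let $P$ project onto $\ker Z_0$. Then $(X_0+\tau P+\tau'H,y_0,Z_0)$ solves $[\mathbf A,b+\tau\mathbf AP,C]$ for all small $|\tau'|$.

If $v\ne0$ violates (1), let $P$ project onto $\ker X_0$. Then $(X_0,y_0+\tau'v,Z_0+\tau P-\tau'\mathbf A^Tv)$ solves $[\mathbf A,b,C+\tau P]$ for all small $|\tau'|$.

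In either case, let $\tau\to0$. □

For the rest of this section, $\rho=\rho(d)>0$ and $u_0$ is the solution of $d$. Put

$$\xi=\|(X_0,1)\|,\qquad \zeta=\|(y_0,1)\|,\qquad \mu=\min\big(\max(\xi,\zeta),\ \mathcal K\big).$$

Let $f=C\bullet X_0=b^Ty_0$, and define the bordered operator

$$W(X,\tau)=(\mathbf AX-\tau b,\ \tau f-C\bullet X).$$

The unit vectors $\hat x=(X_0,1)/\xi$ and $\hat y=(y_0,1)/\zeta$ satisfy

$$W\hat x=0,\qquad W^T\hat y=(-Z_0/\zeta,\,0).$$

Any operator $W'$ between the same spaces determines a program $d'$, on ignoring its corner entry, and $\|d'-d\|\le\|W'-W\|$.

The following estimates are of the kind introduced by Renegar [17].

**Lemma 5.** *Let $\|d\|=1$. If $h,g\in\mathcal S^n$ are semidefinite, of either sign, and $e\in\Re^m$, then*

$$\rho\|h\|\le\|W(h,0)\|,\qquad \rho\|e\|\le\|W^T(e,0)+(g,0)\|. \tag{10}$$

*Moreover, $\max(\xi,\zeta)\le2\mu/\rho$.*

*Proof.* We may assume that $h,g\succeq0$, $h\ne0$ and $e\ne0$. A rank one change of $W$ of norm $\|W(h,0)\|/\|h\|$ makes $\mathbf A'h=0$ and $C'\bullet h=0$. Adding $(h,0,0)$ to any solution of $d'$ gives another, so $d'$ is ill-posed. For the second inequality, arrange in the same way that $\mathbf A'^Te+g=0$ and $b'^Te=0$, and add $(0,e,g)$.

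If $f\ne0$, let $\mathbf A'X=\mathbf AX-(C\bullet X)b/f$. Then $\mathbf A'X_0=0$ and $\mathbf A'^Ty_0=-Z_0$. So $[\mathbf A',b,C]$ is primal infeasible if $f>0$ and dual infeasible if $f<0$. Hence $|f|\le1/\rho$.

Taking $h=X_0$, $e=y_0$ and $g=Z_0$ in (10) now gives $\|X_0\|,\|y_0\|\le\sqrt2/\rho^2$. Thus $\max(\xi,\zeta)\le2/\rho^2$, which is the last claim when $\mu=1/\rho$. When $\mu=\max(\xi,\zeta)$ the claim is trivial. □

**Theorem 3.** *Let $\rho(d)>0$ and $\epsilon=\|\Delta d\|/\|d\|$. If $1000\,\mu^2\mathcal K^3\epsilon<1$, then $\tilde d$ has a unique solution $(\tilde X,\tilde y,\tilde Z)$, and*

$$D:=\max\Big(\frac{\|\tilde X-X_0\|}{\xi},\frac{\|\tilde y-y_0\|}{\zeta}\Big)\ \le\ 1000\,\mu^2\mathcal K^3\epsilon\ \le\ 1000\,\mathcal K^5\epsilon. \tag{11}$$

*Proof.* Scaling all the data by one factor leaves $X$ and $y$ unchanged, so we take $\|d\|=1$. Since $\epsilon<\rho$, each program $d+\tau\Delta d$ with $0\le\tau\le1$ has a unique solution, which is continuous in $\tau$ by Lemma 6. It suffices to prove (11) when $0<D\le1$, because then $D$ can never reach $1$ along this segment.

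Suppose, to the contrary, that

$$\epsilon\le\nu:=\epsilon/D<\rho^3/(1000\mu^2). \tag{12}$$

We shall construct a program $d'$ with a degenerate solution and $\|d'-d\|<\rho$. This is impossible by Lemma 4.

Let $(H,v,G)=\tilde u-u_0$ and write $r_0=(p,Q)$. Then $\tilde{\mathbf A}H=p$ and $\tilde{\mathbf A}^Tv+G=Q$, with $\|p\|\le\epsilon\xi$ and $\|Q\|\le\epsilon\zeta$. Consequently

$$\tilde X\bullet Z_0+X_0\bullet\tilde Z=-H\bullet G=v^Tp-H\bullet Q\le2\epsilon D\xi\zeta, \tag{13}$$

and both terms on the left are nonnegative.

*Case 1: $\|H\|=D\xi$.* Let $h=H/\|H\|$. Then $\|\mathbf Ah\|\le2\nu$. Also $C\bullet h=y_0^T\mathbf Ah+Z_0\bullet h$, where $0\le Z_0\bullet h\le2\nu\zeta$ by (13). Lemma 5 and (12) give

$$a:=\|W(h,0)\|\le4\nu\zeta<\rho/(125\mu).$$

We first bound from below the distance $\ell$ from $(h,0)$ to the line spanned by $\hat x$. The nearest point is $c(X_0,1)$, with $c=h\bullet X_0/\xi^2$. Hence

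$$\ell^2=\|h-cX_0\|^2+c^2=1-c\,h\bullet X_0\ge1/\xi^2 ,$$

and $\|cX_0\|\ge1-\ell^2$. On the other hand,

$$W(cX_0,0)=\big(cb,\ C\bullet(h-cX_0)-C\bullet h\big)$$

has norm at most $\ell+a$. By (10), $\rho(1-\ell^2)\le\ell+a$, which forces $\ell\ge\rho/2$. Together with $\ell\ge1/\xi$, this gives

$$\ell\ge1/(2\mu). \tag{14}$$

Next, let $Y=Z_0/\zeta$. Since $Y^{1/2}X_0=0$ and $\|\tilde X\|\le2\xi$, Hölder's inequality and (13) give

$$\|Y^{1/2}h\|_{4/3}^2\le\frac{\|Y^{1/2}\tilde X^{1/2}\|_2^2\,\|\tilde X^{1/2}\|_4^2}{(D\xi)^2}=\frac{(Y\bullet\tilde X)\|\tilde X\|}{(D\xi)^2}\le4\nu. \tag{15}$$

Apply Lemma 7 (Appendix A) to $Y$ and $4\mu h$. It yields $Y'\succeq0$ and $h'\in\mathcal S^n$ with $Y'X_0=0$, $Y'h'=0$ and

$$\|Y-Y'\|+4\mu\|h-h'\|\le2(64\mu^2\nu)^{1/3}<0.8\rho .$$

By (14), $(h',0)$ is at distance at least $1/(4\mu)$ from the line spanned by $\hat x$. In particular, $h'\ne0$.

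Finally, use Lemma 8 (Appendix A) with

$$\mathcal U=\operatorname{span}\{\hat x,(h',0)\},\qquad \mathcal V=\operatorname{span}\{\hat y\},\qquad \Gamma\hat y=(-Y',0)\in\mathcal U^\perp .$$

Since $W\hat x=0$, the resulting $W'$ satisfies

$$\|W'-W\|\le4\mu\big(a+\|h-h'\|\big)+\|Y-Y'\|<0.84\rho .$$

The program $d'$ has the solution $(X_0,y_0,\zeta Y')$, and $\mathbf A'h'=0$. So $h'$ violates (2) at this solution.

*Case 2: $\|v\|=D\zeta$.* Let $e=v/\|v\|$ and $g=G/\|v\|$. Then $\|\mathbf A^Te+g\|\le2\nu$. Also $b^Te=X_0\bullet(\mathbf A^Te+g)-X_0\bullet g$, where $0\le X_0\bullet g\le2\nu\xi$. Hence

$$a:=\|W^T(e,0)+(g,0)\|\le4\nu\xi<\rho/(125\mu).$$

Let $c(y_0,1)$ be the point nearest to $(e,0)$ on the line spanned by $\hat y$, and let $\ell$ be the distance. As before, $\ell\ge1/\zeta$ and $\|cy_0\|\ge1-\ell^2$. The vector

$$W^T(cy_0,0)+(cZ_0,0)=\big(cC,\ b^T(e-cy_0)-b^Te\big)$$

has norm at most $\ell+a$, so (10) again gives (14).

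Let $Y=X_0/\xi$. As $\|\tilde Z\|\le2(1+\epsilon)\zeta\le2.5\,\zeta$, the computation in (15) gives $\|Y^{1/2}g\|_{4/3}^2\le5\nu$. Lemma 7, applied to $Y$ and $2\mu g$, yields $Y'=PYP$ and $g'$ with $Y'Z_0=0$, $Y'g'=0$ and

$$\|Y-Y'\|^2+4\mu^2\|g-g'\|^2\le2(20\mu^2\nu)^{2/3}<(0.4\rho)^2 .$$

The vector $x'=(Y',1/\xi)$ satisfies $\|x'\|^2=1-\|Y-Y'\|^2>0.81$ and $\|Wx'\|\le\|Y-Y'\|$. Use Lemma 8 with

$$\mathcal U=\operatorname{span}\{x'\},\qquad \mathcal V=\operatorname{span}\{\hat y,(e,0)\},\qquad \Gamma\hat y=W^T\hat y,\qquad \Gamma(e,0)=(-g',0).$$

Both values of $\Gamma$ are orthogonal to $x'$, and

$$\|W'-W\|\le\|Y-Y'\|/0.9+2\mu\big(a+\|g-g'\|\big)<0.87\rho .$$

The program $d'$ has the solution $(\xi Y',y_0,Z_0)$, and $\mathbf A'^Te=-g'$. So $e$ violates (1) at this solution. □

Up to the numerical factor, (11) is attained throughout the range $1\le\mu\le\mathcal K$. Here $\asymp$ denotes equality up to absolute constant factors.

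**Theorem 4.** *For all sufficiently small $t>0$ and all $s\in[t,1]$, the $3\times3$ program*

$$\min\ tX_{33}+4s^2t^3X_{11}\quad\text{s.t.}\quad sX_{11}+X_{22}=1,\ \ X_{12}=0,\ \ X_{13}=t,\ \ X\succeq0 \tag{16}$$

*has a nondegenerate, strictly complementary solution, with $\mathcal K\asymp1/t$ and $\mu\asymp1/s$. There are arbitrarily small perturbations of $C$ for which $D\asymp\mu^2\mathcal K^3\epsilon$.*

The proof is in Appendix B. Taking $s=t$ shows that the exponent 5 in (11) is optimal. Taking $s=1$ shows that the optimal exponent for solutions of bounded size is 3.

## 4. Block diagonal SDP and linear programs

Theorems 1–3 remain true when $\mathcal S^n$ is replaced, in the data and the perturbations alike, by a space of block diagonal matrices. The eigenbasis can be chosen blockwise, and the Schur complements and projectors in the proofs are then block diagonal.

With blocks of order one we obtain linear programs, for which a condition number of the type $\mathcal K$ was introduced by Cheung and Cucker [6]. A unique solution of a linear program is strictly complementary. By continuity, the optimal basis is therefore constant on the open ball of radius $\rho$ about $d$, and the basis matrix has least singular value at least $\rho$. The usual bound for linear systems gives

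$$D\le\frac{\mathcal K\epsilon}{1-\mathcal K\epsilon}\qquad(\mathcal K\epsilon<1).$$

So the first power of $\mathcal K$ suffices for linear programs, whereas a single block of order three can require the fifth.

## 5. Concluding remarks

The scheme behind Theorem 1 is Robinson's treatment of strongly regular generalized equations [18], combined with a local reduction of the cone as in [4]. The iteration is of Josephy's type [13], and the majorant argument is Kantorovič's; see [7] for general theorems of this kind. Such theorems take the regularity constants and neighborhoods as given. The contribution here is a model (Lemma 2) that is globally solvable with explicit constants, and that gives a radius of optimal order.

The two extreme linearizations underlying $J_\pm$ appear in [5] and [11] in the study of nonsingularity. Theorem 2 shows that they also determine the Lipschitz constant.

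Other sensitivity results have different hypotheses and conclusions. Freund and Jarre [12] prove differentiability of unique, strictly complementary solutions. Ding, Sun and Zhang [8] characterize a one-point Lipschitz property, qualitatively, under conditions weaker than nondegeneracy. Ding and Udell [9], and Nishijima, Li and Lourenço [16], give explicit Hölder error bounds for SDP solutions under strict complementarity. The last three papers cover some degenerate programs, about which our bounds say nothing.

Renegar [17] uses the distance to infeasibility to control feasible points, solution sizes and optimal values. Theorem 3 is a counterpart for the optimal solution itself. It is observed in [15] that the available bounds involve the solution or its active set, and the constant $1000\,\mathcal K^5$ is defined without either. We do not claim that $\mathcal K$ is easy to compute, or that the factor 1000 is best possible. For a particular program, Theorems 1 and 2 may be much more accurate than this worst case bound.

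## Appendices

### A. Auxiliary results

**Lemma 6.** *If $d$ has exactly one solution $u$, then all programs $d'$ near $d$ have solutions, which can be chosen to tend to $u$ as $d'\to d$.*

*Proof.* Solutions correspond to saddle points of $C\bullet X+y^T(b-\mathbf AX)$ over $X\succeq0$ and $y\in\Re^m$. Restrict $X$ and $y$ further to closed unit balls about the components of $u$. For any data, the restricted saddle points form a nonempty convex set. By convexity, those lying strictly inside both balls are unrestricted saddle points.

For $d$, the restricted set is therefore the center alone. By compactness, the restricted saddle points of $d'$ tend to the center as $d'\to d$, and so they eventually lie strictly inside both balls. □

**Lemma 7.** *Let $Y\succeq0$ and $h\in\mathcal S^n$. There is an orthogonal projector $P$ onto a subspace of the range of $Y$ such that $Y'=PYP$ and $h'=(I-P)h(I-P)$ satisfy*

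$$\|Y-Y'\|^2+\|h-h'\|^2\le2\,\|Y^{1/2}h\|_{4/3}^{4/3}.$$

*Proof.* We use two trace inequalities, valid for $U,V\succeq0$ and $0<\alpha<1$:

$$\tfrac12\operatorname{tr}(U+V-|U-V|)\le\operatorname{tr}U^\alpha V^{1-\alpha},\qquad \operatorname{tr}U^\alpha V^\alpha U^\alpha\le\operatorname{tr}(UVU)^\alpha .$$

The first is due to Audenaert et al. [3, Theorem 1], and the second is the Araki–Lieb–Thirring inequality [2].

Let $V$ be the compression of $h^2$ to the range of $Y$. Let $P$ project onto the span of the eigenvectors of $Y^2-V$ with positive eigenvalues. Then

$$\begin{aligned}\|(I-P)Y\|^2+\|Ph\|^2&=\tfrac12\operatorname{tr}(Y^2+V-|Y^2-V|)\le\operatorname{tr}Y^{2/3}V^{2/3}\\&\le\operatorname{tr}(Y^{1/2}VY^{1/2})^{2/3}=\|Y^{1/2}h\|_{4/3}^{4/3}.\end{aligned}$$

Writing the matrices in blocks shows that $\|Y-Y'\|^2\le2\|(I-P)Y\|^2$ and $\|h-h'\|^2\le2\|Ph\|^2$. □

The last lemma is a two-sided backward error construction, in the manner of [14].

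**Lemma 8.** *Let $W$ be a linear map between Euclidean spaces. Let $\mathcal U$ and $\mathcal V$ be subspaces of its domain and target, and let $\Gamma:\mathcal V\to\mathcal U^\perp$ be linear. There is a map $W'$ with $W'|_{\mathcal U}=0$, $W'^T|_{\mathcal V}=\Gamma$ and*

$$\|W'-W\|\le\|W|_{\mathcal U}\|+\|W^T|_{\mathcal V}-\Gamma\| .$$

*Proof.* With the orthogonal projectors $P_{\mathcal U}$ and $P_{\mathcal V}$, take $W'=(I-P_{\mathcal V})W(I-P_{\mathcal U})+(\Gamma P_{\mathcal V})^T$. Then

$$W-W'=(I-P_{\mathcal V})WP_{\mathcal U}+(W^TP_{\mathcal V}-\Gamma P_{\mathcal V})^T. \qquad\square$$

### B. Proofs of sharpness

*Proof of Proposition 1.* Minimize $X_{33}$ over $X\succeq0$ subject to

$$X_{12}=0,\qquad X_{13}-tX_{11}=-t,\qquad X_{23}+t^2(X_{11}-X_{22})=t^2 .$$

The solution $X_0=\operatorname{Diag}(1,0,0)$, $y_0=0$, $Z_0=\operatorname{Diag}(0,0,1)$ satisfies (1)–(2). Take $T=T_0=\{2\}$, so that $\delta=1$.

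Let $z\in\mathcal C$ with $\|Lz\|,\|Mz\|\le1$. The bound on $Mz$ makes $G_{11}$, $G_{12}$, $H_{23}$, $H_{33}$ and $H_{13}+G_{13}$ all $O(1)$. The bound on $Lz$ then gives the following, each up to an error $O(1)$:

$$H_{12}=v_1=0,\quad H_{13}=tH_{11},\quad t^2H_{11}=t^2H_{22},\quad v_2=2H_{13},\quad G_{22}=t^2v_3=tv_2 .$$

Thus $G_{22}=2t^2H_{22}+O(1)$. As $H_{22}G_{22}\le0$, we get $H_{22}=O(t^{-2})$, and then $z=O(t^{-2})$. Hence $\beta_1,\gamma=O(t^{-2})$.

Take $\Delta C=t^4\operatorname{Diag}(2,-1,0)$, $x=(0,1,t^2)^T$ and $w=(0,-t^2,1)^T$. For every $\tau\ge0$, the triple

$$\big(X_0+\tau xx^T,\ (0,0,2t^2)^T,\ ww^T\big)$$

solves the perturbed program. Theorem 1 therefore forces $1/(2\gamma\beta_1)\le\sqrt5\,t^4$, so both constants have exact order $t^{-2}$. □

*Proof of Theorem 4.* Program (16) has $\|d\|\asymp1$ and the strictly complementary solution

$$X_0=\begin{bmatrix}1/(2s)&0&t\\0&1/2&0\\t&0&2st^2\end{bmatrix},\qquad y_0=\begin{bmatrix}0\\0\\4st^2\end{bmatrix},\qquad Z_0=t\begin{bmatrix}-2st\\0\\1\end{bmatrix}\begin{bmatrix}-2st\\0\\1\end{bmatrix}^T.$$

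So $\xi\asymp1/s$ and $\zeta\asymp1$.

Multiply $C_{11}$ by $1+\tau$, with $\tau>0$ small. Minimizing with $X_{33}=t^2/X_{11}$ gives $\tilde X_{11}=(1+\tau)^{-1/2}/(2s)$. Thus $D$ is at least a constant times $\tau$, while $\epsilon\asymp s^2t^3\tau$.

In view of Lemma 4 and Theorem 3, it remains to prove that $\rho\asymp t$. Replacing $C$ by $0$ shows that $\rho=O(t)$. If the lower bound failed, there would be a sequence of parameters with $t\to0$ and ill-posed programs $\tilde d$ with $\|\Delta d\|\le\eta^2t$, where $0<\eta\to0$. We show that, far along any such sequence, $\tilde d$ has exactly one solution.

*Existence.* The three constraint matrices are orthogonal and have norms at least $1/\sqrt2$. So $\tilde d$ has a feasible point $\bar X=\operatorname{Diag}(\frac12,1-\frac s2,1)+O(t)$. The dual point $\bar y=(-\eta t/s,0,0)^T$ has slack

$$\operatorname{Diag}(4s^2t^3+\eta t,\ \eta t/s,\ t)+O(\eta^2t)\succ0 .$$

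Both Slater conditions hold, so a solution $(X,y,Z)$ exists.

We have $\tilde b^Ty\ge\tilde b^T\bar y\ge-o(t/s)$. Hence $\bar X\bullet Z=\tilde C\bullet\bar X-\tilde b^Ty\le o(1)$, and so $Z=o(1)$ and $y=o(1)$. It follows that $y_1=\tilde b^Ty+o(t)\ge-o(t/s)$. Therefore

$$0\le Z_{11}=-sy_1+o(t)\le o(t),\qquad Z_{23}=o(t),\qquad Z_{33}=t+o(t).$$

Since $Z\succeq0$, also $Z_{13}=o(t)$. The third column of $Z$ is thus proportional to a vector $w=(o(1),o(1),1)^T$, which every primal solution annihilates.

*Primal uniqueness.* Consider the linear space of pairs $(V,\tau)\in\mathcal S^3\times\Re$ with $\tilde{\mathbf A}V=\tau\tilde b$ and $Vw=0$. Its unit vectors satisfy

$$V_{12}=o(t),\qquad V_{13}=t\tau+o(t),\qquad V_{22}=\tau-sV_{11}+o(t),$$

and the third column of $V$ is $o(1)$.

We claim that eventually all these unit vectors have $|V_{11}|>t$. Otherwise, along a subsequence, the first row of $Vw=0$ gives $V_{13}=o(t)$. Then $\tau=o(1)$ and $(V,\tau)=o(1)$, which is absurd. So the space has dimension one. It contains $(X',1)$ for every primal solution $X'$, and hence $X$ is unique.

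*Dual uniqueness.* Suppose that $e$ is the normalized difference of two distinct optimal vectors $y$. Put $G=\tilde{\mathbf A}^Te$ and $V=X/\|(X,1)\|$. Then $\tilde b^Te=0$ and $VG=0$.

The first equation gives $e_1=O(t)$, so $G_{22},G_{23},G_{33}=O(t)$. Also $G_{12}=e_2/2+o(t)$ and $G_{13}=e_3/2+o(t)$. Entries $(1,2)$ and $(1,3)$ of $VG=0$ now give $V_{11}e_2=o(t)$ and $V_{11}e_3=o(t)$. Since $|V_{11}|>t$, we get $e=o(1)$, contradicting $\|e\|=1$. □
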